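# Generation When Every Example Is Noisy

Claude

*Autonomous unpublished manuscript*

## Abstract

Raman and Raman (2025) showed that every countable hypothesis class can be generated in the limit when an adversary inserts finitely many negative examples into the stream. Later work pushed this to a vanishing fraction of negative examples. In both cases, almost every example must be perfect. We study generation when, in addition to finitely many insertions, *every token of every example* is corrupted independently with constant probability. The fraction of intact examples may then tend to zero, yet the generator must eventually output only exact, unseen positive examples.

We show that this is possible for every countable class. For masked tokens, we find the exact threshold: all countable classes are generatable if and only if the masking rate is at most $1/2$. For an arbitrary known channel, including undetectable substitutions, all countable classes are generatable below an absolute constant noise rate that does not depend on the alphabet. This second result assumes that each positive example arrives by some primitive recursive deadline, unknown to the generator, and we prove that it fails without a restriction on the order of arrival. Both generators can be implemented with membership queries.

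## 1 Introduction

In the model of generation in the limit (Kleinberg and Mullainathan, 2024), an adversary enumerates an unknown language from a known class, and a generator must eventually produce unseen members of that language. The founding result of the area is that this can be done for every countable class. Since real training data is imperfect, Raman and Raman (2025) asked whether this result survives noise. They proved that it survives any finite number of inserted negative examples. Mehrotra et al. (2026) then determined how far adversarial insertion can go: all countable classes remain generatable exactly when the fraction of noisy examples tends to zero.

These results treat noise as something that happens to a few examples. Typing errors, scanning errors and redactions instead happen to a few *tokens* in each example. At any fixed positive error rate per token, a long string is almost never intact. If the stream contains one string of each length, then almost surely only finitely many examples arrive uncorrupted. Noise at the level of strings has been studied for language identification, as Raman and Raman (2025) point out, but the existing theory of generation does not cover it. We therefore ask whether a generator can learn to produce perfect strings when it essentially never sees one.

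We keep the adversary of Raman and Raman (2025) and pass each of its examples, token by token, through a random channel. The languages are arbitrary, so they need not have any error-correcting structure. Each string may be shown only once, so the noise on it cannot be averaged away. Our contributions are as follows.

**(1)** We determine exactly how much masking generation can tolerate.

> **Theorem (Informal).** Suppose that each token is independently replaced by a blank with probability $\varepsilon$. Then all countable classes are generatable in the limit if and only if $\varepsilon\le 1/2$.

The generator does not need to know $\varepsilon$. Above the threshold, a class of two regular languages is already not generatable.

**(2)** We show that generation tolerates a constant rate of token noise of *any* kind. Call a stream *paced* if the positive examples of length $n$ all arrive by round $D(n)$, for some primitive recursive $D$. The generator is not told $D$.

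> **Theorem (Informal).** Fix any channel, over any finite alphabet, that alters each token with probability at most $10^{-5}$. Then all countable classes are generatable in the limit from paced streams.

**(3)** We show that neither restriction in (2) can be removed.

> **Theorem (Informal).** At every substitution rate $p\in(0,1)$, some class of two hypotheses is not generatable from unpaced streams. For bit flips at a rate $p$ with $(2-\sqrt2)/4<p\le 1/2$, some class of two hypotheses is not generatable even from paced streams.

The threshold in (1) is sharp. We do not determine the best constant in (2), which lies between $10^{-5}$ and $(2-\sqrt2)/4\approx0.146$.

The main difficulty is a fixed information budget. If the target has $k$ strings of some length, the adversary owes the generator only $k$ examples of that length. A test that needs $k^{1.01}$ examples, or a number that grows with the length, is of no use. We need each noisy example to carry $\Omega(1/k)$ information on average, whatever the $k$ strings are. For masking, we obtain this from Kraft's inequality. For general channels, we prove a reverse data-processing inequality with exactly this dependence on $k$ (Theorem 3.4).

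### 1.1 Related Work

**Generation from Noisy Examples.** Our model extends that of Raman and Raman (2025), which uses the learning-theoretic framework of Li et al. (2025). Bai et al. (2026) separate the finite noise levels for generation in the limit. Li and Zhang (2026) show that all positive finite levels coincide for uniform and non-uniform generation. Kleinberg et al. (2026) and Butoi and Cotterell (2026) study mistake bounds and sample complexity under noise.

The closest result is the vanishing-fraction theorem of Mehrotra et al. (2026), who also give a membership-query generator for finite contamination. Their adversary chooses infinitely many noisy examples, whereas our token noise is random, so neither model contains the other. Our results show that the vanishing-fraction barrier disappears for random token noise. The generator in Section 3.2 ranks hypotheses and intersects an initial segment of the ranking. This template comes from Kleinberg and Mullainathan (2024), Charikar and Pabbaraju (2025), and Mehrotra et al. (2026).

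**String-level Noise in Language Identification.** Mukouchi and Sato (2003) and Tantini et al. (2006) study identification from strings that lie within a bounded distance of the target language. In our model, the number of errors in a string grows linearly with its length.

**Population Recovery.** Here one estimates a fixed distribution on strings from i.i.d. masked or noisy samples (Dvir et al., 2012). The masking rate $1/2$ also marks a phase transition in that problem, at which the rate of estimation changes (Polyanskiy et al., 2017). Our decoder for masked strings is related to the partial identification method of Wigderson and Yehudayoff (2012).

For bit flips and distributions on $k$ strings, Lovett and Zhang (2015) obtained the sample bound $k^{O(\log\log k)}$, and De et al. (2016) improved it to a polynomial in $k$. From these two papers we borrow the plan of localizing near one string and then testing with monomials, using Möbius inversion. Their bounds do not suffice for us, because generation needs the exponent of $k$ to be exactly one.

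## 2 Preliminaries

Let $\Sigma$ be a finite alphabet of *tokens* with $|\Sigma|\ge2$. The example space $\mathcal X$ is the set of nonempty finite strings over $\Sigma$, and $|x|$ is the length of $x$. For $h\in\{0,1\}^{\mathcal X}$, write $\operatorname{supp}(h)=\{x:h(x)=1\}$. We write $[t]=\{1,\dots,t\}$ and use $\|\cdot\|$ for the Euclidean norm.

**Assumption 2.1** (Uniformly Unbounded Support (UUS); Li et al., 2025)**.** The set $\operatorname{supp}(h)$ is infinite for each $h\in\mathcal H$.

A countable class is given as a list $h_1,h_2,\dots$, possibly with repetitions. A *membership oracle* returns $h_i(x)$ on input $(i,x)$.

As in Raman and Raman (2025), a *noisy enumeration* of $\operatorname{supp}(h)$ is a sequence $x_1,x_2,\dots$ that contains every string of $\operatorname{supp}(h)$ and satisfies $x_t\notin\operatorname{supp}(h)$ for only finitely many $t$. Repetitions are allowed. It is an *enumeration* if it contains no negative example.

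### 2.1 Generatability

A *channel* $W$ assigns to each token $a\in\Sigma$ a distribution $W(\cdot\mid a)$ on a finite alphabet $\Gamma\supseteq\Sigma$. Its *noise rate* is $\max_a(1-W(a\mid a))$. It acts on the tokens of a string independently, so that $W(y\mid x)=\prod_iW(y_i\mid x_i)$. Two channels are of particular interest.

- *Masking at rate $\varepsilon$* replaces a token by a new symbol "?" with probability $\varepsilon$.
- *Substitution at rate $p$* replaces a token by a uniformly random different token with probability $p$.

The adversary picks $h\in\mathcal H$ and a noisy enumeration $x_1,x_2,\dots$ of $\operatorname{supp}(h)$. In round $t$, the generator observes only $y_t\sim W(\cdot\mid x_t)$, drawn independently across rounds. A *generator* $\mathcal G$ maps each finite sequence of observations $y_{1:t}$ to a string in $\mathcal X$.

**Definition 2.2** (Generatability through a Channel)**.** A class $\mathcal H$ is *generatable through $W$* if there is a generator $\mathcal G$ with the following property. For every $h\in\mathcal H$ and every noisy enumeration of $\operatorname{supp}(h)$, almost surely
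$$\mathcal G(y_{1:t})\in\operatorname{supp}(h)\setminus\{x_1,\dots,x_t\}\quad\text{for all sufficiently large }t.$$

When $W$ has noise rate zero, this is the noisy generatability in the limit of Raman and Raman (2025).

**Definition 2.3** (Paced Streams)**.** A noisy enumeration of $\operatorname{supp}(h)$ is *paced* if there is a primitive recursive function $D$ such that each $x\in\operatorname{supp}(h)$ occurs among $x_1,\dots,x_{D(|x|)}$. A class is *generatable through $W$ from paced streams* if Definition 2.2 holds for all paced noisy enumerations.

**Remark 2.4.** Listing a language once in order of length gives a paced stream. So does any order that delays strings by at most a tower of exponentials in their length.

**Remark 2.5.** The token noise has to be random. An adversary that masks only the last bit of each example can make the even-parity and odd-parity languages produce identical streams.

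### 2.2 Standard Tools

We use the Borel–Cantelli lemmas and three further facts.

1. *Ville's inequality.* A nonnegative supermartingale started at $1$ ever reaches $\lambda$ with probability at most $1/\lambda$.
2. *Hellinger distance.* Let $\operatorname{hel}^2(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. Then $\operatorname{hel}^2(P,Q)\le\sum_y\frac{(P(y)-Q(y))^2}{P(y)+Q(y)}$. For finite or countable products, $\operatorname{TV}(\bigotimes_tP_t,\bigotimes_tQ_t)^2\le\sum_t\operatorname{hel}^2(P_t,Q_t)$.
3. *Minimax* (Sion, 1958). For finitely many convex real functions $f_k$ on a finite-dimensional vector space, $\inf_g\max_kf_k(g)=\sup_\lambda\inf_g\sum_k\lambda_kf_k(g)$, where $\lambda$ ranges over probability vectors.

Terms of the form $0/0$ are read as $0$.

## 3 Thresholds for Generation under Token Noise

### 3.1 Generatability under Masking

We begin with the noise for which we have a complete answer.

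**Theorem 3.1** (Threshold for Masking)**.** *Every countable class satisfying the UUS property is generatable through masking at rate $\varepsilon$ if and only if $\varepsilon\le1/2$. For $\varepsilon\le1/2$, the generator is computable from a membership oracle and does not depend on $\varepsilon$. It succeeds even if the adversary, when fixing the stream, gives each token of each example its own masking probability in $[0,1/2]$.*

Necessity follows from Theorem 3.7 below. For sufficiency, we attach a decoder to each language $L\subseteq\mathcal X$. Fix a length $n$. For a string $w$ shorter than $n$, let $C(w)$ be the set of tokens $a$ such that $wa$ is a prefix of a string in $L\cap\Sigma^n$.

On a masked string $y$ of length $n$, the decoder $\operatorname{Dec}_L$ *rejects* if $L\cap\Sigma^n=\emptyset$. Otherwise it starts with the empty string $w$ and reads $y$ from left to right.

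- On a visible token $a$, it appends $a$ to $w$ if $a\in C(w)$. Otherwise it stops and *rejects*.
- On a masked token, it appends the unique element of $C(w)$ if $|C(w)|=1$. Otherwise it stops and *abstains*.

If it reads all of $y$ without stopping, it *returns* $w$. For $x\in L\cap\Sigma^n$, let $b_L(x)$ be the number of proper prefixes $w$ of $x$, including the empty one, with $|C(w)|\ge2$.

**Lemma 3.2** (Decoder)**.** *Let $y$ be obtained from $x\in\Sigma^n$ by masking tokens independently, each with probability at most $1/2$.*

1. *If $x\in L$, then $\operatorname{Dec}_L(y)$ either returns $x$ or abstains. It returns $x$ with probability at least $2^{-b_L(x)}$.*
2. *If $x\notin L$, then $\Pr[\operatorname{Dec}_L(y)\text{ returns a string}]\le\Pr[\operatorname{Dec}_L(y)\text{ rejects}]$.*
3. *If $L\cap\Sigma^n\ne\emptyset$, then $\sum_{x\in L\cap\Sigma^n}2^{-b_L(x)}\ge1$.*

*Proof.* If $x\in L$, then $w$ remains a prefix of $x$ and the decoder never rejects. It returns $x$ exactly when the $b_L(x)$ positions with $|C(w)|\ge2$ are all visible. This proves (1).

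For (2), we may assume $L\cap\Sigma^n\neq\emptyset$. Let $k$ be the first position such that the length-$k$ prefix of $x$ does not extend to a string of $L\cap\Sigma^n$. Let $E$ be the event that the decoder reaches position $k$. This event depends only on the earlier masks, and on it $w$ is the length-$(k-1)$ prefix of $x$. If $E$ occurs and position $k$ is visible, the decoder rejects. To return a string, it needs $E$ to occur and position $k$ to be masked. Hence $\Pr[\text{return}]\le\Pr[E]/2\le\Pr[\text{reject}]$.

For (3), grow a random string from the empty one by repeatedly appending a uniform element of $C(w)$. The result lies in $L\cap\Sigma^n$, and it equals a given $x$ with probability at most $2^{-b_L(x)}$. ∎

Thus the decoder of the target recovers, in expectation, at least one string of every length that occurs in the target. Other decoders can return wrong strings, but they pay for these with rejections that the generator can see.

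*Proof (of sufficiency in Theorem 3.1).* Let $L_i=\operatorname{supp}(h_i)$ and $\operatorname{Dec}_i=\operatorname{Dec}_{L_i}$. Let $R_i(t)$ be the number of rounds $s\le t$ in which $\operatorname{Dec}_i(y_s)$ rejects.

Two strings lie in the same *$m$-cell* if each of $h_1,\dots,h_m$ takes the same value on both. An $m$-cell is *certified* in round $t$ if, for some $i\le m$, the decoder $\operatorname{Dec}_i$ has returned a string of that cell in at least $2R_i(t)+2m$ of the first $t$ rounds.

> **Algorithm 1** (round $t$)
> 1. For each $i\le t$, find the least $n_i>\max\{t,|y_1|,\dots,|y_t|\}$ with $L_i\cap\Sigma^{n_i}\ne\emptyset$. Call the strings of lengths $n_1,\dots,n_t$ *candidates*.
> 2. Find the largest $m\le t$ such that some candidate lies in a certified $m$-cell, and output such a candidate. If there is no such $m$, output any candidate.

By the UUS property, each round takes finitely many membership queries. The output is longer than $x_1,\dots,x_t$, so it is unseen. Let $K=L_{i^\star}$ be the target, and let $n^\star$ be the number of rounds with $x_t\notin K$.

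*Step 1: for large $m$, every certified $m$-cell lies in $K$.* Let $F_i(t)$ count the rounds $s\le t$ in which $\operatorname{Dec}_i(y_s)$ returns a string other than $x_s$. Consider the process
$$(3/2)^{F_i(t)}\,2^{-R_i(t)}.$$
By Lemma 3.2, a round with $x_s\in L_i$ leaves it unchanged. Any other round multiplies it by an independent factor with mean $1+\frac12\Pr[\text{return}]-\frac12\Pr[\text{reject}]\le1$. So it is a supermartingale. Since $(3/2)^2\ge2$, Ville's inequality gives
$$\Pr[\exists t:\ F_i(t)\ge2R_i(t)+m]\le(2/3)^m.$$
The sum $\sum_m m(2/3)^m$ is finite. Hence almost surely there is an $m_0\ge\max\{i^\star,n^\star\}$ such that
$$F_i(t)<2R_i(t)+m\qquad\text{for all }m\ge m_0,\ i\le m,\ t\ge1.$$

Suppose that $m\ge m_0$ and that an $m$-cell is certified through $\operatorname{Dec}_i$. In more than $m\ge n^\star$ of the certifying rounds $s$, the returned string equals $x_s$. At least one of these strings is in $K$. Since $i^\star\le m$, the whole cell is contained in $K$.

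*Step 2: the chosen $m$ tends to infinity.* Fix $m\ge i^\star$. Give each $x\in K$ the weight $2^{-b_K(x)}$, and give all other strings weight $0$. Call an $m$-cell *heavy* if its total weight is infinite.

There are at most $2^m$ cells, so the cells that are not heavy have finite total weight. For large $n$, they therefore carry weight less than $1$ at length $n$. By Lemma 3.2(3), every sufficiently large $n$ with $K\cap\Sigma^n\ne\emptyset$ is the length of a string in a heavy cell. Since $n_{i^\star}>t$, for all large $t$ some candidate lies in a heavy cell.

Every string of $K$ occurs in the stream, and the rounds are independent. By Lemma 3.2(1) and the second Borel–Cantelli lemma, almost surely $\operatorname{Dec}_{i^\star}$ returns infinitely many strings from each heavy cell. Also $R_{i^\star}(t)\le n^\star$ for all $t$. So every heavy $m$-cell is certified from some round on, and Algorithm 1 eventually always chooses a value of at least $m$.

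Almost surely this holds for every $m\ge i^\star$ at once. Together with Step 1, this shows that all but finitely many outputs lie in $K$. ∎

### 3.2 Generatability under Arbitrary Token Noise

The proof above uses the fact that a visible token is correct. Under substitution, every observation is consistent with every string of the same length, so no token can be trusted. Generation is nevertheless possible.

**Theorem 3.3** (All Countable Classes Tolerate Constant-rate Token Noise)**.** *Let $W$ be any channel with noise rate at most $10^{-5}$. Every countable class satisfying the UUS property is generatable through $W$ from paced streams. If $W$ has rational entries, the generator is computable from a membership oracle.*

The proof rests on the following inequality, which limits how well a channel can hide a label of a random string.

**Theorem 3.4** (Reverse Data Processing for Sparse Sources)**.** *Let $W$ have noise rate at most $10^{-5}$. Let $X$ have any distribution $P$ on $\Sigma^n$, and let $Y\sim W(\cdot\mid X)$. For every map $\varphi$ from $\operatorname{supp}(P)$ to unit vectors in a Euclidean space,*
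$$\mathbb E\,\big\|\mathbb E[\varphi(X)\mid Y]\big\|^2\ \ge\ \Big(\sum_x\sqrt{P(x)}\Big)^{-2}\ \ge\ \frac1{|\operatorname{supp}(P)|}.$$

The bound involves neither $n$ nor $|\Sigma|$, and the exponent of $|\operatorname{supp}(P)|$ is optimal (Remark 3.9). We prove it in Appendix A.

In Appendix B, we convert the inequality into a way of assigning blame among languages that have no common string of a given length. The blame always sums to zero, but a language that contains the hidden string receives a negative share on average.

**Lemma 3.5** (Blame Scores)**.** *Let $W$ have noise rate at most $10^{-5}$. Let $A_1,\dots,A_m\subseteq\Sigma^n$ have empty intersection and nonempty union $A$. There are functions $g_1,\dots,g_m:\Gamma^n\to\mathbb Q$ with $\sum_ig_i\equiv0$ such that*
$$\mathbb E_{y\sim W(\cdot\mid x)}\big[e^{g_i(y)}\big]<1-\frac1{4m^2|A|}\qquad\text{for all }i\in[m]\text{ and }x\in A_i.$$

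The guarantee holds for each $x$ separately. The adversary therefore cannot defeat it by repeating some strings more often than others.

*Proof (of Theorem 3.3).* Effectively list all pairs $(L_i,D_i)_{i\ge1}$, where $L_i$ is the support of a hypothesis and $D_i$ is primitive recursive. Let $A_{i,n}=L_i\cap\Sigma^n$. For a finite nonempty set of indices $F$, let $A_{F,n}=\bigcup_{i\in F}A_{i,n}$. Say that $n$ *separates* $F$ if $A_{F,n}\neq\emptyset$ and $\bigcap_{i\in F}A_{i,n}=\emptyset$.

If $n$ separates $F$, put $c^F(n)=1/(4|F|^2|A_{F,n}|)$, and define $(g_i^F)_{i\in F}$ on $\Gamma^n$ by Lemma 3.5. Otherwise, put $c^F(n)=0$ and $g_i^F=0$ on $\Gamma^n$. For $i\in F$, let
$$S_i^F(t)=\sum_{s=\max F}^{t}\Big(g_i^F(y_s)+c^F(|y_s|)\Big).$$
Because blame sums to zero,
$$\sum_{i\in F}S_i^F(t)=|F|\sum_{s=\max F}^tc^F(|y_s|).\tag{1}$$

Call $i$ *overdue* in round $t$ if there is an $n\le t$ with $D_i(n)\le t$ such that fewer than $|A_{i,n}|$ of the first $D_i(n)$ observations have length $n$. For $i\le t$, set $\operatorname{pen}_i(t)=\infty$ if $i$ is overdue. Otherwise, set
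$$\operatorname{pen}_i(t)=\max\Big(\{i\}\cup\big\{S_i^F(s)-2\max F:\ i\in F\subseteq[t],\ s\le t\big\}\Big).$$
This penalty is nondecreasing in $t$. Write $\operatorname{pen}_i(\infty)$ for its limit.

> **Algorithm 2** (round $t$)
> 1. Sort $[t]$ as $i_1,\dots,i_t$ by increasing penalty, breaking ties by index.
> 2. Find the least $n>\max\{t,|y_1|,\dots,|y_t|\}$ with $A_{i_1,n}\neq\emptyset$.
> 3. Find the largest $r\le t$ with $A_{i_1,n}\cap\dots\cap A_{i_r,n}\ne\emptyset$, and output a string in this intersection.

As before, the output is unseen because of its length. If $W$ is rational, the functions $g_i^F$ can be found by a dovetailed search, since they are rational and need only satisfy finitely many strict inequalities between computable reals. All other steps use finitely many membership queries and rational operations.

Let $K$ be the target, and choose $i^\star$ so that $L_{i^\star}=K$ and $D_{i^\star}$ witnesses that the stream is paced. The channel preserves lengths, so $i^\star$ is never overdue.

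*Step 1: almost surely, $\operatorname{pen}_{i^\star}(\infty)<\infty$.* Choose $\tau$ with $x_s\in K$ for all $s\ge\tau$, and fix $F\ni i^\star$. The increments of $S_{i^\star}^F$ are independent. By Lemma 3.5 and the inequality $(1-c)e^c\le1$, the exponential of the increment in any round $s\ge\tau$ has mean at most $1$.

Ville's inequality now has two consequences. First, $\sup_tS_{i^\star}^F(t)<\infty$ almost surely, since the rounds before $\tau$ contribute a finite amount. Second, if $\max F\ge\tau$, those rounds are not counted at all, and so
$$\Pr\Big[\sup_tS_{i^\star}^F(t)>2\max F\Big]\le e^{-2\max F}.$$
There are $2^{k-1}$ sets with maximum $k$, and $\sum_k2^{k-1}e^{-2k}<\infty$. So almost surely only finitely many $F$ ever contribute a positive term to the penalty of $i^\star$, and each contributes a bounded amount.

Fix an outcome with $B:=\operatorname{pen}_{i^\star}(\infty)<\infty$, and let $I=\{i:\operatorname{pen}_i(\infty)\le B\}$. This set contains $i^\star$. It is finite because $\operatorname{pen}_i\ge i$.

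*Step 2: only finitely many lengths separate $I$.* No member of $I$ is ever overdue. Hence the stream contains at least $\max_{i\in I}|A_{i,n}|\ge|A_{I,n}|/|I|$ examples of each length $n$. Each length that separates $I$ therefore contributes at least $1/(4|I|^3)$ to $\sum_sc^I(|y_s|)$. If there were infinitely many such lengths, the right side of (1) with $F=I$ would tend to infinity. This is impossible, because $S_i^I(t)\le B+2\max I$ for all $i\in I$ and all $t$.

*Step 3: the outputs are eventually correct.* Every index larger than $B$ has penalty larger than $B$. The finitely many other indices outside $I$ eventually do too. So for large $t$, the set $I$ occupies the first $|I|$ places of the sorted list. By Step 2, for large $t$ the chosen length $n>t$ does not separate $I$. Since $i_1\in I$ and $A_{i_1,n}\neq\emptyset$, it follows that $\bigcap_{i\in I}A_{i,n}\ne\emptyset$. Thus $r\ge|I|$, and the output lies in $A_{i^\star,n}\subseteq K$. ∎

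**Remark 3.6.** If we do not require a computable generator, the same proof allows any fixed countable family of deadlines, such as all total computable functions.

### 3.3 Hardness of Generation under Token Noise

Our first hardness result limits the noise rate. For distinct tokens $a,b$, define
$$\Delta(a,b)=\sum_{y\in\Gamma}\frac{(W(y\mid a)-W(y\mid b))^2}{W(y\mid a)+W(y\mid b)}.$$

**Theorem 3.7** (Hardness at High Noise)**.** *Suppose that $\Delta(a,b)<1$ for some $a\ne b$. Then there is a class of two infinite regular languages such that every generator fails with probability at least $1/3$ on some paced enumeration of one of them.*

For masking, $\Delta=2(1-\varepsilon)$, so this proves necessity in Theorem 3.1. For substitution on a binary alphabet, $\Delta=2(1-2p)^2$, which is less than $1$ when $(2-\sqrt2)/4<p\le1/2$.

*Proof.* Write $\Delta=\Delta(a,b)$. For $e\in\{0,1\}$, let $K_e$ consist of the strings over $\{a,b\}$ of length at least $n_0$ whose number of $b$'s has parity $e$.

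Enumerate $K_e$ randomly as follows. For $n=n_0,n_0+1,\dots$, present $n2^n$ independent uniform strings from $K_e\cap\Sigma^n$, followed by any strings of that set that were missed. Every outcome is a paced enumeration. The probability that any string is ever missed is at most $\sum_{n\ge n_0}2^{n-1}e^{-2n}$.

Let $\mu=\frac12(W(\cdot\mid a)+W(\cdot\mid b))$ and $\sigma=\frac12(W(\cdot\mid a)-W(\cdot\mid b))$. The observation of a uniform string from $K_e\cap\Sigma^n$ has law $Q_{e,n}=\mu^{\otimes n}+(-1)^e\sigma^{\otimes n}$. Therefore
$$\operatorname{hel}^2(Q_{0,n},Q_{1,n})\le2\Big(\sum_{y\in\Gamma}\frac{\sigma(y)^2}{\mu(y)}\Big)^n=2(\Delta/2)^n.$$
The total variation distance between the laws of the two entire observation sequences is thus at most
$$\Big(\sum_{n\ge n_0}2n\Delta^n\Big)^{1/2}+\sum_{n\ge n_0}2^ne^{-2n}.$$
Choose $n_0$ so that this is at most $1/3$. A generator's outputs cannot eventually lie in both $K_0$ and $K_1$. Its two success probabilities therefore sum to at most $4/3$, and one of them is at most $2/3$. Averaging over the random enumeration gives a fixed one with the same bound. ∎

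Our second hardness result shows that Theorem 3.3, unlike Theorem 3.1, needs an assumption on the order of the stream.

**Theorem 3.8** (Hardness without Pacing)**.** *Suppose that there are tokens $a\ne b$ such that $W(y\mid a)>0$ whenever $W(y\mid b)>0$. Then some class of two hypotheses satisfying the UUS property is not generatable through $W$. In particular, this holds for substitution at every rate in $(0,1)$.*

*Proof.* Let $K_0=\{a^{2^j}:j\ge1\}$. Let $K_1$ consist of the strings obtained from those of $K_0$ by changing exactly one $a$ to $b$.

Let $\chi<\infty$ be the variance of $W(y\mid b)/W(y\mid a)$ under $y\sim W(\cdot\mid a)$. For $n=2^j$, compare the observation of a uniform string in $K_1\cap\Sigma^n$ with the observation of $a^n$. Under the latter law, their likelihood ratio is an average of $n$ independent variables of mean $1$ and variance $\chi$. The squared Hellinger distance between the two laws is therefore at most $\chi/n$.

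Suppose that $\mathcal G$ succeeds almost surely on every enumeration of $K_0$. We build a random enumeration of $K_1$ in stages, keeping the sequence of lengths deterministic.

In stage $k$, choose $J\ge k$ with $\chi2^{-J}\le4^{-k}$, and present all strings of $K_1$ of length at most $2^J$. Let $t$ be the total number of rounds so far. Consider the comparison stream
$$a^{|x_1|},\ \dots,\ a^{|x_t|},\ a^{2^{J+1}},\ a^{2^{J+2}},\ \dots,$$
which enumerates $K_0$. By the assumption on $W$, each prefix $y_{1:t}$ that can arise from our stream has positive probability under the comparison stream. There are finitely many such prefixes, and conditioned on any of them, $\mathcal G$ succeeds almost surely on the comparison stream. Hence there is an $r\ge1$ such that, conditioned on any of them, its output in round $t+r$ of the comparison stream lies in $K_0$ with probability at least $1-2^{-k}$.

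End the stage by presenting independent uniform strings of $K_1$ with lengths $2^{J+1},\dots,2^{J+r}$. These $r$ observations are independent of the past. Their law is within total variation distance $(\chi2^{-J})^{1/2}\le2^{-k}$ of the corresponding law in the comparison stream. So the output in round $t+r$ lies in $K_0$ with probability at least $1-2^{1-k}$.

By Borel–Cantelli, almost surely infinitely many outputs lie in $K_0$, which is disjoint from $K_1$. Averaging gives a fixed enumeration of $K_1$ on which $\mathcal G$ fails almost surely. ∎

**Remark 3.9.** The same strings show that Theorem 3.4 has the optimal exponent for every substitution rate in $(0,10^{-5}]$. Put mass $1/2$ on $a^n$ with $\varphi=1$. Spread mass $1/2$ uniformly over the $n$ strings obtained by changing one $a$ to $b$, with $\varphi=-1$. If $Q_0,Q_1$ are the observation laws of the two halves, then
$$\mathbb E\big(\mathbb E[\varphi(X)\mid Y]\big)^2=\frac12\sum_y\frac{(Q_0(y)-Q_1(y))^2}{Q_0(y)+Q_1(y)}\le\frac{\chi}{2n},$$
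while the support has size $n+1$.

## 4 Discussion and Open Questions

Generation in the limit does not require that most examples be correct. For every countable class, exact generation remains possible when a constant fraction of the tokens in each example is randomly corrupted. We close with three questions.

**The Threshold for Substitution.** For paced binary streams, the critical rate lies between $10^{-5}$ and $(2-\sqrt2)/4$. We have not optimized the lower end. For masking, the parity languages turned out to be the worst case. Are they also the worst case for bit flips?

**Characterizing Channels.** For which channels is every countable class generatable without pacing? Theorems 3.7 and 3.8 give two necessary conditions, and Theorem 3.1 shows that they are sufficient among masking channels.

**Breadth.** Our generators make no attempt to cover the target. Can a generator that sees only masked examples also produce a positive fraction of the target language?

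## References

- Y. Bai, D. Panigrahi, and I. Zhang. Language generation in the limit: Noise, loss, and feedback. *SODA*, 2026.
- A. Butoi and R. Cotterell. On the sample complexity of language generation in the limit with noise, prompts, and feedback. arXiv:2611.39753, 2026.
- M. Charikar and C. Pabbaraju. Exploring facets of language generation in the limit. *COLT*, 2025.
- A. De, M. Saks, and S. Tang. Noisy population recovery in polynomial time. *FOCS*, 2016. arXiv:1602.07616.
- Z. Dvir, A. Rao, A. Wigderson, and A. Yehudayoff. Restriction access. *ITCS*, 2012.
- R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 2013.
- J. Kleinberg and S. Mullainathan. Language generation in the limit. *NeurIPS*, 2024.
- J. Kleinberg, C. Peale, and O. Reingold. Mistake-bounded language generation. arXiv:2605.10809, 2026.
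- L. Le Cam. *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.
- A. Li and I. Zhang. Characterizing the effect of noise in language generation in the limit. *ICML*, 2026. arXiv:2601.21237.
- J. Li, V. Raman, and A. Tewari. Generation through the lens of learning theory. *COLT*, 2025.
- S. Lovett and J. Zhang. Improved noisy population recovery, and reverse Bonami–Beckner inequality for sparse functions. *STOC*, 2015.
- A. Mehrotra, G. Velegkas, X. Yu, and F. Zhou. Language generation with infinite contamination. *COLT*, 2026. arXiv:2511.07417.
- Y. Mukouchi and M. Sato. Refutable language learning with a neighbor system. *Theoretical Computer Science*, 2003.
- Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017. arXiv:1702.05574.
- A. Raman and V. Raman. Generation from noisy examples. *ICML*, 2025.
- M. Sion. On general minimax theorems. *Pacific Journal of Mathematics*, 1958.
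- F. Tantini, C. de la Higuera, and J.-C. Janodet. Identification in the limit of systematic-noisy languages. *ICGI*, 2006.
- A. Wigderson and A. Yehudayoff. Population recovery and partial identification. *FOCS*, 2012.

## Appendix A: Proof of Theorem 3.4

Extend $W$ by setting $W(b\mid b)=1$ for $b\in\Gamma\setminus\Sigma$. We may then assume $\Gamma=\Sigma$. We view a channel $V$ as a stochastic matrix with rows indexed by inputs. It acts on functions by $(Vf)(a)=\sum_yV(y\mid a)f(y)$. Let $d(x,z)$ denote Hamming distance.

We first prove a version of the inequality that is useful when the source is concentrated near one string. We then reduce to that case by conditioning on a noisier copy of the observation, in the spirit of stochastic localization (Eldan, 2013).

**Lemma A.1** (Local Inequality)**.** *Let $V_1,\dots,V_n$ be channels on $\Sigma$ with noise rates at most $1/6$. Let $X$ have law $\pi$ on $\Sigma^n$, and obtain $Y$ by passing each $X_i$ independently through $V_i$. For every unit-vector-valued $\varphi$ and every $z\in\Sigma^n$,*
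$$\mathbb E\,\big\|\mathbb E[\varphi(X)\mid Y]\big\|^2\ge M(\pi,z)^{-2},\qquad\text{where }M(\pi,z)=\sum_x\sqrt{\pi(x)}\;8^{d(x,z)}.$$

*Proof.* Write $d(x)=d(x,z)$ and $M=M(\pi,z)$. Partially order $\Sigma^n$ by letting $s\preceq x$ if $s_i\in\{z_i,x_i\}$ for all $i$. The strings below $x$ form a Boolean lattice of rank $d(x)$, so
$$\sum_{s\preceq x}\lambda^{d(s)}=(1+\lambda)^{d(x)}\qquad\text{for all }\lambda>0.\tag{2}$$
Define
$$U(s)=\sum_{x\succeq s}\pi(x)\varphi(x),\qquad N=\sum_s\|U(s)\|^2,\qquad Z=\sum_x\pi(x)(5/2)^{d(x)}\ge1.$$

*Step 1: $N\ge Z^3/M^2$.* Möbius inversion gives $\pi(x)\varphi(x)=\sum_{s\succeq x}(-1)^{d(s)-d(x)}U(s)$. Hence $\pi(x)\le\sum_{s\succeq x}\|U(s)\|$. Using (2), then $7/2\le7^{2/3}$ and Hölder's inequality,
$$Z\le\sum_s(7/2)^{d(s)}\|U(s)\|\le\Big(\sum_s7^{d(s)}\|U(s)\|^{1/2}\Big)^{2/3}N^{1/3}.$$
Also $\|U(s)\|^{1/2}\le\sum_{x\succeq s}\sqrt{\pi(x)}$. By (2) again, the sum in parentheses is at most $M$. Cubing proves the claim.

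*Step 2: estimators for one token.* Fix $i$, and let $\operatorname{osc}(f)=\max f-\min f$. We can write $V_i=\frac56I+\frac16R_i$ with $R_i$ stochastic, and $R_i$ does not increase oscillation. Therefore
$$\operatorname{osc}(V_if)\ge\tfrac23\operatorname{osc}(f).$$
Since $V_i$ also fixes constants, it is invertible. Put $e_{i,z_i}\equiv1$, and put $e_{i,b}=V_i^{-1}\mathbf 1_{\{b\}}$ for $b\ne z_i$. For $a\in\Sigma$, let $G_{i,a}$ be the positive semidefinite matrix
$$G_{i,a}(b,b')=\mathbb E_{y\sim V_i(\cdot\mid a)}[e_{i,b}(y)\,e_{i,b'}(y)].$$
We claim that its operator norm is at most $1$ if $a=z_i$, and at most $5/2$ otherwise.

Take $c\in\mathbb R^\Sigma$, and set $f=\sum_bc_be_{i,b}$ and $\sigma^2=\sum_{b\ne z_i}c_b^2$. Then $V_if$ equals $c_{z_i}$ at $z_i$ and $c_{z_i}+c_a$ at each $a\ne z_i$. So $\operatorname{osc}(V_if)^2\le2\sigma^2$, which gives $\operatorname{osc}(f)^2\le\frac92\sigma^2$. For $y\sim V_i(\cdot\mid a)$,
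$$\operatorname{Var}f(y)\le\mathbb E(f(y)-f(a))^2\le\tfrac16\operatorname{osc}(f)^2\le\tfrac34\sigma^2.$$
If $a=z_i$, it follows that $c^\top G_{i,a}c\le c_{z_i}^2+\frac34\sigma^2\le\|c\|^2$. If $a\neq z_i$, it follows that
$$c^\top G_{i,a}c\le(c_{z_i}+c_a)^2+\tfrac34\sigma^2\le\tfrac52c_{z_i}^2+\tfrac53c_a^2+\tfrac34\sigma^2\le\tfrac52\|c\|^2.$$
This proves the claim.

*Step 3: a test function.* Let $e_s(y)=\prod_ie_{i,s_i}(y_i)$ and $g(y)=\sum_sU(s)e_s(y)$. By independence, $\mathbb E[e_s(Y)\mid X=x]=\mathbf 1\{s\preceq x\}$. Therefore
$$\mathbb E\langle\varphi(X),g(Y)\rangle=\sum_s\langle U(s),U(s)\rangle=N.$$
Given $X=x$, the Gram matrix of the variables $e_s(Y)$ is $\bigotimes_iG_{i,x_i}$, whose norm is at most $(5/2)^{d(x)}$. Applying this to each component of $g$ and averaging over $x$ gives $\mathbb E\|g(Y)\|^2\le ZN$. By Cauchy–Schwarz and Step 1,
$$\mathbb E\,\big\|\mathbb E[\varphi(X)\mid Y]\big\|^2\ge\frac{N^2}{ZN}\ge\frac{Z^2}{M^2}\ge\frac1{M^2}.\qquad∎$$

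The next lemma constructs the noisier copy. It is chosen so that the channel still has low noise after we condition on the copy, whatever the size of the alphabet.

**Lemma A.2** (Splitting the Channel)**.** *Let $W$ have noise rate at most $p=10^{-5}$. There is a channel $T$ on $\Sigma$ with the following properties. Given a token $a$, draw $y\sim W(\cdot\mid a)$ and then $j\sim T(\cdot\mid y)$. Let $W'=WT$ be the resulting channel from $a$ to $j$. Then:*

1. *$\Pr[y=a\mid a,j]\ge5/6$ whenever $W'(j\mid a)>0$;*
2. *$\sum_j\sqrt{W'(j\mid a)W'(j\mid b)}\le1/64$ for all $a\ne b$.*

*Proof.* Write $W=(1-p)I+pR$ with $R$ stochastic. Let $\theta=5p/(1-p)$, and define the stochastic matrix
$$T=(1-\theta)\sum_{k\ge0}\theta^kR^k.$$
Since $T=(1-\theta)I+\theta RT$, we have $RT\le T/\theta$ entrywise. Consequently
$$W'=(1-p)T+pRT\le\tfrac65(1-p)T$$
entrywise. Thus $\Pr[y=a\mid a,j]=W(a\mid a)T(j\mid a)/W'(j\mid a)\ge5/6$, which is (1).

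Next, $W'(a\mid a)\ge(1-p)(1-\theta)=1-6p$ for every $a$. In the sum in (2), the term $j=a$ is therefore at most $\sqrt{6p}$. By Cauchy–Schwarz, the remaining terms add up to at most $\sqrt{6p}$. Finally, $2\sqrt{6\cdot10^{-5}}<0.0155<1/64$. ∎

*Proof (of Theorem 3.4).* Obtain $J\in\Sigma^n$ by passing each token of $Y$ independently through $T$. For $j$ of positive probability, let
$$\pi_j(x)=\frac{P(x)W'(j\mid x)}{\Pr[J=j]}$$
be the posterior law of $X$. Given $J=j$ and $X=x$, the tokens $Y_i$ are independent, and the law of $Y_i$ depends only on $(x_i,j_i)$. By Lemma A.2(1), these conditional channels have noise rate at most $1/6$. On inputs that are impossible given $j_i$, we define them to be the identity.

Since $X\to Y\to J$ is a Markov chain, $\mathbb E[\varphi(X)\mid Y,J]=\mathbb E[\varphi(X)\mid Y]$. Applying Lemma A.1 conditionally on $J$ gives
$$\mathbb E\,\big\|\mathbb E[\varphi(X)\mid Y]\big\|^2\ge\mathbb E\Big[\frac1{\min_zM(\pi_J,z)^2}\Big].\tag{3}$$

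For any distribution $\pi$, let $\beta=\sum_x\sqrt{\pi(x)}$. Cauchy–Schwarz gives $M(\pi,z)^2\le\beta\sum_x\sqrt{\pi(x)}\,64^{d(x,z)}$. Averaging over $z$ with weights $\sqrt{\pi(z)}/\beta$, we obtain
$$\min_zM(\pi,z)^2\le\Phi(\pi):=\sum_{x,z}\sqrt{\pi(x)\pi(z)}\;64^{d(x,z)}.$$
When we average $\Phi(\pi_j)$ over $j$, the normalizing factors cancel:
$$\mathbb E\,\Phi(\pi_J)=\sum_{x,z}\sqrt{P(x)P(z)}\;64^{d(x,z)}\prod_{i=1}^n\sum_{b\in\Sigma}\sqrt{W'(b\mid x_i)W'(b\mid z_i)}.$$
The $i$-th factor equals $1$ if $x_i=z_i$. Otherwise it is at most $1/64$, by Lemma A.2(2). Hence $\mathbb E\,\Phi(\pi_J)\le(\sum_x\sqrt{P(x)})^2$.

By Jensen's inequality, the right side of (3) is at least $1/\mathbb E\,\Phi(\pi_J)$. This proves the first inequality of the theorem. The second is Cauchy–Schwarz. ∎

## Appendix B: Proof of Lemma 3.5

The argument adapts the classical construction of tests between convex sets of distributions (see Le Cam, 1986) to $m$ hypotheses. For a scalar- or vector-valued function $u$ on $\Sigma^n$, write $(uW)(y)=\sum_xu(x)W(y\mid x)$.

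*Proof.* The assumptions force $m\ge2$. If some $A_j$ is empty, take $g_j\equiv m-1$ and $g_i\equiv-1$ for $i\ne j$. So assume that every $A_i$ is nonempty.

*Step 1: an affinity bound.* Let $P_i$ be any distribution on $A_i$, and let $Q_i=P_iW$. We claim that
$$\sum_y\prod_{i=1}^mQ_i(y)^{1/m}\le1-\frac1{2m^2|A|}.\tag{4}$$

Let $\bar P=\frac1m\sum_iP_i$ and $\bar Q=\bar PW$. Define $u(x)=(P_i(x)-\bar P(x))_{i\in[m]}$ and $v(x)=\|u(x)\|$, both supported in $A$. Every $x$ is missing from some $A_i$, so $v(x)\ge\bar P(x)$. In particular, $\nu:=\sum_xv(x)\ge1$ and $vW\ge\bar Q$. Theorem 3.4, applied to the distribution $v/\nu$ and the map $\varphi=u/v$, gives
$$\sum_y\frac{\sum_i(Q_i(y)-\bar Q(y))^2}{\bar Q(y)}\ge\sum_y\frac{\|(uW)(y)\|^2}{(vW)(y)}\ge\frac\nu{|A|}\ge\frac1{|A|}.\tag{5}$$

Now let $q_1,\dots,q_m\ge0$ have mean $\bar q>0$. For $i\ne j$, we have $(\sqrt{q_i}+\sqrt{q_j})^2\le2m\bar q$. Also $\sum_{i,j}(q_i-q_j)^2=2m\sum_i(q_i-\bar q)^2$. Together with the AM–GM inequality, these facts give
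$$\prod_iq_i^{1/m}\le\Big(\frac1m\sum_i\sqrt{q_i}\Big)^2=\bar q-\frac1{2m^2}\sum_{i,j}(\sqrt{q_i}-\sqrt{q_j})^2\le\bar q-\frac{\sum_i(q_i-\bar q)^2}{2m^2\bar q}.$$
Take $q_i=Q_i(y)$, sum over $y$, and use (5). This proves (4).

*Step 2: minimax.* Let $g=(g_1,\dots,g_m)$ range over tuples of real functions on $\Gamma^n$ with $\sum_ig_i\equiv0$. For $i\in[m]$ and $x\in A_i$, the function
$$f_{i,x}(g)=\sum_yW(y\mid x)e^{g_i(y)}$$
is convex. Any probability vector on the pairs $(i,x)$ can be written as $\lambda_{i,x}=w_iP_i(x)$, where $w$ is a probability vector on $[m]$ and $P_i$ is a distribution on $A_i$.

For $\alpha_1,\dots,\alpha_m\ge0$, the infimum of $\sum_i\alpha_ie^{\gamma_i}$ subject to $\sum_i\gamma_i=0$ equals $m\prod_i\alpha_i^{1/m}$. We apply this separately at each $y$. Using $\prod_iw_i^{1/m}\le1/m$ and (4), we get
$$\inf_g\sum_{i,x}\lambda_{i,x}f_{i,x}(g)=\sum_ym\prod_i\big(w_iQ_i(y)\big)^{1/m}\le1-\frac1{2m^2|A|}.$$
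By the minimax theorem, some $g$ satisfies $f_{i,x}(g)<1-\frac1{4m^2|A|}$ for all pairs $(i,x)$. These finitely many inequalities are strict, and rational tuples are dense among those with $\sum_ig_i\equiv0$. So $g$ can be taken to be rational. ∎
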